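\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bfseries The Price of Forgetting under Long Memory: Exact $1/k$ Laws for Information and Prediction Accuracy in Finite-State Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much does a forecaster lose by keeping only the last $k$ observations? Under long memory the answer is classical for Gaussian processes, whose optimal predictor is linear. We answer the question for processes obtained by observing a long-memory Gaussian process through a quantizer or a noisy channel. Let $d\in(0,1/2)$ be the memory parameter. For every memoryless channel whose output affects the conditional mean of its input, the information lost about the next observation is asymptotic to $d^2/(2k)$. The constant does not depend on the channel. For a finite alphabet, the entropy of $n$ observations is $nh+\frac{d^2}{2}\log n+c+o(1)$, a Fisher--Hartwig formula for non-Gaussian processes.

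We then treat the probability of a correct guess, measured by the Memory Prediction Excess (MPE). For the signs of an ARFIMA$(0,d,0)$ process with any mean, the finite-history MPE falls short of its limit by $(C_*+o(1))/k$, where $0<C_*<\infty$. Accuracy within $\eps$ of the optimum therefore takes about $C_*/\eps$ observations, whereas the information bound gives order $\eps^{-2}$. The minimal memory length that matches a history of length $n$ satisfies $L_n/n\to1$.
\end{abstract}

\tableofcontents

\section{INTRODUCTION}

The dependence of optimal prediction on the length of the available past is one of the oldest subjects in the theory of stationary processes. For finite-state processes, Jiang \cite{jiang} measures it by the Memory Prediction Excess, the gain in the probability of a correct guess that the past provides. That work shows that the gain is nondecreasing in the number $k$ of retained observations and is constant beyond the order of a Markov chain. It also introduces the minimal memory length $L_n$ at which the gain from $n$ observations is attained. These results do not say how the gain grows when memory is long, which is the case where the length of the history matters most.

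For linear prediction, and hence for Gaussian processes, the corresponding question has a precise answer. Suppose the spectral density has a pole of order $2d$ at the origin. Ibragimov and Solev \cite{IS} showed that the excess mean squared error with $k$ observations has order $1/k$. Its ratio to the innovation variance is asymptotic to $d^2/k$. This follows from Widom's Fisher--Hartwig formula for Toeplitz determinants \cite{widom}, and was proved by Inoue \cite{inoue} under hypotheses of regular variation. The predictor coefficients were analyzed in \cite{IK}, and refined expansions for fractional Gaussian noise appear in \cite{CK,cai}. Information-theoretic versions are studied in \cite{chavez,FR}. All of this work rests on orthogonal projection.

For finite-state processes, sharp rates are mostly associated with short memory. Entropy approximations converge exponentially fast for a large class of hidden Markov models \cite{travers}. Sharan, Kakade, Liang and Valiant \cite{SKLV} bound the loss from a finite window by the mutual information between past and future. For the probability of a correct guess, their window length is proportional to $\eps^{-2}$, and they show that this dependence is necessary in general. For quantized Gaussian processes, covariances and partial sums can be handled by Hermite expansions \cite{taqqu}. The optimal predictor, however, is a ratio of high-dimensional Gaussian integrals, and even the entropy rate is studied through approximations and simulation \cite{magland}. We know of no earlier determination of the exact rate at which the optimal finite-history predictor of a quantized long-memory process converges.

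We prove two such results. Theorem~\ref{thm:info} states that
\[
I(X_0;X_{<-k}\mid X_{-k}^{-1})\sim\frac{d^2}{2k}
\]
for a long-memory Gaussian process seen through any memoryless channel that satisfies one nondegeneracy condition. A single noisy bit per time step gives the same constant as exact observation. Theorem~\ref{thm:main} states that, for the signs of an ARFIMA$(0,d,0)$ process, the probability of a correct guess approaches its limit at the exact rate $C_*/k$ with $C_*>0$. The second result needs a different and longer argument. The remote past changes the best guess only when the two symbols are nearly tied, so we must control the predictor on a rare event and prove that near-ties occur often enough.

Section~\ref{sec:def} defines the model. Section~\ref{sec:info} proves the information law. Section~\ref{sec:basic} develops estimates for a Gaussian process conditioned on its signs, and Section~\ref{sec:exp} uses them to expand the optimal predictor. Section~\ref{sec:mpe} proves the law for the MPE and determines the minimal memory length.

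\section{DEFINITION OF THE LONG-MEMORY MODEL}\label{sec:def}

This section fixes the processes and the two quantities to be studied. We write $X_i^j=(X_i,\dots,X_j)$ and use natural logarithms. The symbols $\varphi$ and $\Phi$ denote the standard normal density and distribution function. Positive constants $c,C$ may depend on the model and may change from line to line.

\subsection{The Latent Process and Its Observations}

Let $Y=(Y_t)_{t\in\mathbb Z}$ be stationary and Gaussian, with mean $\bar\mu$ and covariances
\begin{equation}\label{eq:model}
\gamma_j=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ij\lambda}f(\lambda)\,d\lambda,
\qquad f(\lambda)=|1-e^{i\lambda}|^{-2d}g(\lambda),\qquad 0<d<\tfrac12 .
\end{equation}
Here $g$ is even, positive and of class $C^2$ on the circle. This covers ARFIMA$(p,d,q)$ processes without unit roots and fractional Gaussian noise with Hurst index $d+\frac12$. We scale $Y$ so that $\int\log g=0$, which makes the innovation variance equal to one.

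\begin{definition}[Observed process]
An \textbf{observed process} is $X_t=\mathsf G(Y_t,W_t)$, where $\mathsf G$ is measurable with values in a standard Borel space, and the $W_t$ are i.i.d.\ and independent of $Y$. It is \textbf{nondegenerate} if $\E[Y_0\mid X_0]$ is not almost surely constant. The \textbf{sign process} is the case $g\equiv1$, $X_t=\operatorname{sgn}Y_t$, with $\bar\mu$ arbitrary.
\end{definition}

Every nonconstant monotone quantizer is nondegenerate. So are Poisson counts with intensity $e^{Y_t}$, and the stochastic volatility model $X_t=e^{Y_t/2}W_t$ with standard normal $W_t$.

\subsection{The Two Memory Deficits}

The pair $(Y,X)$ is invariant in law under time reversal. We may therefore index the history by positive integers, called \emph{sites}, and predict $X_0$ from $\F_k=\sigma(X_1^k)$, $0\le k\le\infty$.

\begin{definition}[Memory deficits]
The \textbf{information deficit} is $\mathcal I_k=I(X_0;X_{>k}\mid X_1^k)$. For a finite alphabet, let
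\[
\Delta_k=\E\Big[\max_a\PP(X_0=a\mid\F_k)\Big]-\max_a\PP(X_0=a).
\]
The \textbf{accuracy deficit} is $R_k=\Delta_\infty-\Delta_k$.
\end{definition}

By stationarity, $\Delta_k$ is the finite-history MPE $\Delta^{\mathrm{mem}}_{n,k}$ of \cite{jiang} for every $n\ge k$. The minimal memory length defined there is $L_n=\min\{k\le n:\Delta_k=\Delta_n\}$.

For the latent process and $n\le\infty$, write
\[
\widehat Y_n=\E[Y_0\mid Y_1^n]=\bar\mu+\sum_{j=1}^n\theta_{n,j}(Y_j-\bar\mu),\qquad
\theta_j=\theta_{\infty,j},\qquad \xi_n=\widehat Y_\infty-\widehat Y_n,\qquad s_n^2=\Var\xi_n .
\]
The variable $\xi_n$ is centered, Gaussian and independent of $Y_1^n$.

\section{THE INFORMATION DEFICIT FOR GENERAL OBSERVATIONS}\label{sec:info}

We first bound the coefficients of the Gaussian predictor. We then show that the channel destroys only a convergent amount of the information between past and future. In this section we may assume $\bar\mu=0$.

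\subsection{The Finite Gaussian Predictor}

Widom's theorem \cite{widom}, applied to \eqref{eq:model}, states that $\det(\gamma_{i-j})_{i,j=1}^n\sim c\,n^{d^2}$ for some $c>0$. The determinant equals $\prod_{k<n}(1+s_k^2)$. Hence, for a real constant $c_Y$,
\begin{equation}\label{eq:widom}
I(Y_{\le0};Y_1^n)=\frac12\sum_{k<n}\log(1+s_k^2)=\frac{d^2}2\log n+c_Y+o(1).
\end{equation}
We also use an elementary Tauberian fact. Suppose $u_k$ is nonincreasing and $\sum_{k<n}u_k-A\log n$ converges. Then $\sum_{n\le k<\lambda n}u_k\to A\log\lambda$ for every $\lambda>1$, and letting $\lambda\downarrow1$ gives $ku_k\to A$. In particular,
\begin{equation}\label{eq:sk}
s_k^2\sim d^2/k .
\end{equation}
The next estimate follows the method of Inoue and Kasahara \cite{IK}. We prove it under our hypotheses.

\begin{proposition}[Predictor coefficients]\label{prop:coef}
For $1\le j\le n$, we have $|\gamma_j|\le Cj^{2d-1}$, $|\theta_j|\le Cj^{-1-d}$, and
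\begin{equation}\label{eq:coef}
|\theta_{n,j}-\theta_j|\le Cn^{-1}\big(j^{-d}+(n+1-j)^{-d}\big).
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: Factorization.}
The sequences that are $O(j^{-2})$ form a Banach algebra under convolution, and it contains the Fourier coefficients $\ell_j$ of $\log g$. Put $\mathfrak b(z)=\exp(-\sum_{j\ge1}\ell_jz^j)$ and $a(z)=\sum_ja_jz^j=(1-z)^d\mathfrak b(z)$. Then $f=|a|^{-2}$, $a_0=1$ and $a_j=-\theta_j$. The coefficients of $g$, $\mathfrak b$ and $\mathfrak b/\bar{\mathfrak b}$ are $O(j^{-2})$. The first two bounds follow by convolution from the explicit case $g\equiv1$.

The innovations $\epsilon_t=\sum_ja_jY_{t+j}$ form an orthonormal basis of the Gaussian space, and $(\epsilon_t)_{t\ge s}$ has the same closed span as $(Y_t)_{t\ge s}$. The reflected statement holds for $\tilde\epsilon_t=\sum_ja_jY_{t-j}$. The covariance $\beta_r=\Cov(\epsilon_0,\tilde\epsilon_r)$ is the $r$th Fourier coefficient of $a/\bar a$. It is the convolution of $\sin(\pi d)/(\pi(d-r))$ with an $O(j^{-2})$ sequence of sum one. Thus $r|\beta_r|\to\sin(\pi d)/\pi$.

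\textbf{Step 2: A contraction.}
Fix $\tau\in(\frac12,1-d)$, and let $B_{uv}=\beta_{n-1+u+v}$ for $u,v\ge1$. We have
\[
\int_0^\infty\frac{v^{-\tau}\,dv}{x+v}=\frac{\pi x^{-\tau}}{\sin\pi\tau},\qquad \sin\pi\tau>\sin\pi d .
\]
So for large $n$, the matrix $B$ is a uniform contraction in the norm $\sup_u(n-1+u)^\tau|x_u|$. The system $x+By=0$, $y+Bx=-(\beta_{n+v})_{v\ge1}$ therefore has a solution with $|x_u|,|y_u|\le Cn^{\tau-1}(n-1+u)^{-\tau}$. These sequences are square summable and bounded by $C/n$.

\textbf{Step 3: Identification of the prediction error.}
Set $e=\epsilon_0+\sum_ux_u\epsilon_{1-u}+\sum_vy_v\tilde\epsilon_{n+v}$. Each term is orthogonal to $Y_1^n$. The two equations say that $e-\epsilon_0$ lies in the closed span of $Y_{\ge1}$ and that $e$ lies in the closed span of $Y_{\le n}$. Since $f\ge c$, each element of the Gaussian space is determined by a square-summable coefficient sequence, which depends continuously on it. The coefficients of $e$ vanish outside $[0,n]$, and the coefficient at $0$ is one. Hence $e=Y_0-\widehat Y_n$. Reading off the coefficient at $j$ gives
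\[
\theta_j-\theta_{n,j}=\sum_ux_ua_{j+u-1}+\sum_vy_va_{n+v-j},
\]
which proves \eqref{eq:coef}. Small $n$ are absorbed into $C$.
\end{proof}

\subsection{Universality of the Information Deficit}

The following proposition shows that little is lost when distant latent values are replaced by their observations. Its exponent exceeds one, so these losses are summable.

\begin{proposition}[Replacing distant latent values]\label{prop:screen}
Let $X$ be nondegenerate and let $0<\kappa<\min(2d,1-2d)$. For $0\le r<n\le\infty$,
\[
I(Y_0;Y_1^n\mid Y_1^r,X_{r+1}^n)\le C(1+r)^{-1-\kappa}.
\]
\end{proposition}

\begin{proof}
By nondegeneracy, there is a constant $A$ such that $\zeta_t=A\,\E[Y_t\mid X_t]-Y_t$ is uncorrelated with $Y_t$. The Hermite expansion of $\E[\zeta_t\mid Y_t]$ has no terms of degree less than two. Hence $|\Cov(\zeta_0,\zeta_j)|\le C\gamma_j^2$ for $j\ne0$. This covariance sequence lies in $\ell^q$ for $1/q=1-2d+\kappa$. With $2/p=1+2d-\kappa$, Young's inequality and Proposition~\ref{prop:coef} give
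\[
\Var\Big(\sum_{j>r}\theta_{n,j}\zeta_j\Big)\le C\Big(\sum_{j>r}|\theta_{n,j}|^p\Big)^{2/p}\le C(1+r)^{-1-\kappa}.
\]
Given $Y_1^n$ and $X_{r+1}^n$, the law of $Y_0$ is $N(\widehat Y_n,1+s_n^2)$. The conditional mutual information is at most the expected relative entropy of this law with respect to any law determined by $(Y_1^r,X_{r+1}^n)$. Choose the normal law with the same variance and with mean $\widehat Y_n+\sum_{j>r}\theta_{n,j}\zeta_j$.
\end{proof}

\begin{theorem}[Universal information law]\label{thm:info}
For every nondegenerate observed process there is a real constant $c_X$ such that
\[
I(X_{\le0};X_1^n)=\frac{d^2}{2}\log n+c_X+o(1),\qquad\text{and}\qquad \mathcal I_k\sim\frac{d^2}{2k}.
\]
For a finite alphabet with entropy rate $h$, the first statement reads $H(X_1^n)=nh+\frac{d^2}2\log n+c_X+o(1)$.
\end{theorem}

\begin{proof}
Two applications of the chain rule give
\begin{equation}\label{eq:loss}
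I(Y_{\le0};Y_1^n)-I(X_{\le0};X_1^n)=I(Y_{\le0};Y_1^n\mid X_{\le0})+I(X_{\le0};Y_1^n\mid X_1^n).
\end{equation}
We show that both terms on the right have finite limits.

\textbf{Step 1: The first term.}
It equals $\sum_{t=1}^nI(Y_t;Y_{\le0}\mid Y_1^{t-1},X_{\le0})$. By time reversal and Proposition~\ref{prop:screen}, the summands are $O(t^{-1-\kappa})$.

\textbf{Step 2: The second term.}
For fixed $m<n$, it equals
\[
I(X_{\le0};Y_1^m\mid X_1^n)+I(X_{\le0};Y_1^n\mid Y_1^m,X_{m+1}^n).
\]
By data processing and the chain rule, the second summand is at most
\[
\sum_{t\le0}I(Y_t;Y_1^n\mid Y_{t+1}^m,X_{m+1}^n)\le Cm^{-\kappa},
\]
uniformly in $n$. The first summand is the difference
\[
I(Y_1^m;X_{\le0},X_{m+1}^n\mid X_1^m)-I(Y_1^m;X_{m+1}^n\mid X_1^m).
\]
Both quantities are nondecreasing in $n$ and bounded by $I(Y_1^m;Y_{\le0},Y_{>m})$, which is finite because $f\ge c$. So the first summand converges for each $m$. Letting $m\to\infty$ shows that the second term in \eqref{eq:loss} converges.

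\textbf{Step 3: Conclusion.}
The expansion follows from \eqref{eq:widom}. The sequence $\mathcal I_k$ is nonincreasing, and $I(X_{\le0};X_1^n)=\sum_{k<n}\mathcal I_k$, so the Tauberian fact applies. For a finite alphabet, $\mathcal I_k=H(X_0\mid X_1^k)-h$.
\end{proof}

\begin{remark}[Relation to prediction accuracy]\label{rem:pinsker}
For a finite alphabet, Pinsker's inequality gives $R_k\le\sqrt{\mathcal I_k/2}\sim d/(2\sqrt k)$. This is the passage from information to accuracy used in \cite{SKLV}. The remaining sections show that for the sign process the true order is the square of this bound.
\end{remark}

\section{BASIC PROPERTIES OF THE SIGN-CONDITIONED PROCESS}\label{sec:basic}

From now on $X$ is the sign process, and all sites are nonnegative. We describe the interaction between sites, construct a coupling, and use it to bound the influence of distant sites.

\subsection{The Interaction Matrix}

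For $g\equiv1$ one has $\theta_1=d$, $\theta_{j+1}/\theta_j=(j-d)/(j+1)$, $\sum_j\theta_j=1$ and $\gamma_{j+1}/\gamma_j=(j+d)/(j+1-d)$; see \cite{hosking}. Thus, for $j\ge1$,
\[
\theta_j\asymp j^{-1-d},\qquad \theta_j-\theta_{j+1}\asymp j^{-2-d},\qquad
\gamma_j\asymp j^{2d-1},\qquad \gamma_j-\gamma_{j+1}\asymp j^{2d-2}.
\]
Put $b_i=\sum_{j>i}\theta_j\asymp(1+i)^{-d}$, so that $b_0=1$. Define
\[
Q_{il}=\sum_{t=0}^{\min(i,l)}a_{i-t}a_{l-t},\qquad J_{il}=-Q_{il}\quad(i\ne l).
\]
Given $Y_{>n}$, the density of $Y_0^n$ is proportional to $\exp(-\frac12\sum_{t=0}^n\epsilon_t^2)$. Hence, for a finite set $\Lambda$ of sites, the density of $Y_\Lambda$ given the other sites is proportional to
\begin{equation}\label{eq:gibbs}
\exp\big(-\tfrac12\,y^{\mathsf T}Q_\Lambda y+h\cdot y\big),\qquad h_i=\sum_{l\notin\Lambda}J_{il}Y_l .
\end{equation}
Since $\sum_j|a_j|=2$, the eigenvalues of $Q_\Lambda$ lie in $(0,4]$. Also $1=Q_{00}\le Q_{ii}\le2$.

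\begin{proposition}[Properties of $Q$]\label{prop:Q}
\leavevmode
\begin{enumerate}
\item[(i)] For bounded $v$, $(Qv)_i=\sum_{l\ne i}J_{il}(v_i-v_l)$. Moreover, $Q\gamma_{\cdot-l}=e_l$, the unit vector at $l$.
\item[(ii)] For $r=l-i>0$,
\[
\max(b_i\theta_r,\,cr^{-3})\le J_{il}\le C\big((1+i)^{-d}+r^{-d}\big)r^{-1-d}.
\]
If $i\le l/2$, then $|J_{il}-b_i\theta_l|\le C(1+i)l^{-2-d}$.
\item[(iii)] If $0\le\psi_i-\psi_l\le\min(1,(l-i)/n)$ for all $i<l$, then $(Q\psi)_i\le Cn^{-d}\big(n^{-d}+(1+i)^{-d}\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The rows of $Q$ sum to zero because $\sum_ja_j=0$. Next, $(QY)_i=\sum_{t=0}^ia_{i-t}\epsilon_t$ has covariance $\mathbf 1_{\{i=l\}}$ with $Y_l$, because $\Cov(\epsilon_t,Y_l)$ is the coefficient of $z^{t-l}$ in $1/a(z)$. This proves (i). For (ii), write
\[
J_{il}=b_i\theta_r+\sum_{u=1}^i\theta_u(\theta_r-\theta_{r+u}).
\]
All terms are positive, and $\theta_r-\theta_{r+u}\le\min(\theta_r,Cur^{-2-d})$. The stated bounds follow. For (iii), discard the nonpositive terms with $l<i$ in (i), and sum the upper bound in (ii) against $\min(1,r/n)$.
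\end{proof}

\subsection{Conditioning on a Word}

For a word $w\in\{+,-\}^k$, let $\PP_w$ denote conditioning on $X_1^k=w$, and put $p(w)=\PP_w(Y_0>0)$. The empty word is allowed. We use two standard facts.

\paragraph{Concentration.}
By Caffarelli's theorem \cite{caffarelli}, a probability measure with log-concave density relative to a standard Gaussian measure is a $1$-Lipschitz image of that measure. It therefore inherits the Gaussian Poincar\'e, concentration and isoperimetric inequalities. Let $V$ be a linear functional of $Y$, or a maximum of finitely many, each with unconditional variance at most $v$. Then for every $w$ and $r>0$,
\begin{gather}
\Var_wV\le v,\qquad \PP_w(|V-\E_wV|>r)\le2e^{-r^2/(2v)},\label{eq:conc}\\
\PP_w(V>0)\ge\tfrac12\ \Longrightarrow\ \PP_w(V>-r)\ge\Phi(r/\sqrt v).\label{eq:iso}
\end{gather}

\paragraph{Positive correlations.}
Let $\PP_w^n$ be obtained by also conditioning on $Y_l=\bar\mu$ for all $l>n$. Since $Y$ is purely nondeterministic, the finite-dimensional marginals of $\PP_w^n$ converge to those of $\PP_w$ in total variation, together with their moments. Since $J\ge0$, the density of $\PP_w^n$ is log-supermodular. Increasing functions are therefore nonnegatively correlated under $\PP_w^n$ by the FKG inequality \cite{KR}. The same holds under $\PP_w$ in the limit.

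\subsection{A Coupling for Constrained Gaussian Vectors}

Fix a finite set $\Lambda$ and nonempty open intervals $A_i$, $i\in\Lambda$. For any $h\in\mathbb R^\Lambda$, called the \emph{field}, let $\pi_h$ be the probability measure with density proportional to the exponential in \eqref{eq:gibbs} on $\prod_iA_i$. Let $M$ be the diagonal matrix with entries $4e^{-|A_i|^2}$, taken to be zero for unbounded intervals. Put $G=(Q_\Lambda+M)^{-1}$. Its entries are nonnegative, as the Neumann series shows. Inequalities between matrices are understood entrywise.

The next statement is a pathwise relative of the Helffer--Sj\"ostrand representation \cite{HS}. The auxiliary Gaussian variable in its proof is used as in \cite{BB}.

\begin{proposition}[Coupling]\label{prop:couple}
For all $h,h'$ there are jointly distributed $y\sim\pi_h$, $y'\sim\pi_{h'}$ and a random matrix $U\ge0$ such that
\[
y-y'=U(h-h'),\qquad U(Q_\Lambda+M)\le\mathrm{Id},\qquad U_{ii}\ge\tfrac14\ \text{ if }A_i=\mathbb R .
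\]
Consequently $U\le G$, and the covariance matrix of $\pi_h$ lies between $0$ and $G$.
\end{proposition}

\begin{proof}
\textbf{Step 1: One coordinate.}
Let $x$ be the $v$-quantile of $N(\beta,1)$ conditioned on $(-r,r)$. It increases with $\beta$. Differentiating the equation that defines $x$ gives
\[
1-\partial_\beta x=\frac{(1-v)\varphi(-r-\beta)+v\varphi(r-\beta)}{\varphi(x-\beta)}
\ge e^{-r^2/2}\,\frac{(1-v)e^{-\beta r}+ve^{\beta r}}{e^{\beta x}} .
\]
Let $v_0$ be the distribution function at $x$ of the density proportional to $e^{\beta y}$ on $(-r,r)$. Then $v\ge e^{-r^2/2}v_0$ and $1-v\ge e^{-r^2/2}(1-v_0)$, while $(1-v_0)e^{-\beta r}+v_0e^{\beta r}=e^{\beta x}$. Hence $\partial_\beta x\le1-e^{-r^2}$. For an unbounded interval, the same differentiation gives $\partial_\beta x\le1$.

After translation and scaling, each quantile of the density proportional to $e^{-2y^2+zy}$ on $A_i$ has $z$-derivative in $[0,(4+M_{ii})^{-1}]$. The derivative is $\frac14$ if $A_i=\mathbb R$.

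\textbf{Step 2: A Markov chain.}
The matrix $B=4\,\mathrm{Id}-Q_\Lambda$ is positive semidefinite, has nonnegative entries, and has norm less than $4$. Given $y$, draw $x\sim N(B^{1/2}y,\mathrm{Id})$. If $y\sim\pi_h$, then given $x$ the coordinates of $y$ are independent, with the densities of Step 1 and $z=B^{1/2}x+h$. Resampling them by their quantile functions therefore preserves $\pi_h$.

Run this chain for $h$ and for $h'$, each from its stationary law, with the same Gaussian and uniform random inputs. The differences satisfy
\[
\delta^{(n)}=D_n\big(B\delta^{(n-1)}+h-h'\big),
\]
where $D_n$ is diagonal and $0\le D_n\le(4\,\mathrm{Id}+M)^{-1}$. Thus $\delta^{(n)}-U_n(h-h')\to0$, where $U_n=\sum_{m=1}^nD_nBD_{n-1}\cdots BD_m$ is bounded. Comparing term by term gives $U_n(4\,\mathrm{Id}+M)\le\mathrm{Id}+U_nB$ and $U_n\ge D_n$. A subsequential limit in law is the required coupling.

Multiplying on the right by $G$ gives $U\le G$. The covariance matrix of $\pi_h$ is the derivative of its mean with respect to $h$, which proves the last assertion.
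\end{proof}

\begin{proposition}[Decay of influence]\label{prop:decay}
Let $\Lambda=\{0,\dots,n\}$ and $\ell\ge1$. Suppose that every site of $\Lambda$ is within distance $\ell$ of the set $E=\{i\in\Lambda:|A_i|\le K'\}$. Then, with $C$ depending only on $d$ and $K'$,
\[
\|G\|_{\ell^2\to\ell^2}\le C\ell^3,\qquad G_{il}\le C\ell^C\,\frac{1+i}{1+l}.
\]
\end{proposition}

\begin{proof}
Let $R\ge\ell$ and $\psi_i=(R+i)^{-1}$. By Proposition~\ref{prop:Q} and the rearrangement inequality,
\[
-\frac{(Q\psi)_i}{\psi_i}\le\sum_{l<i}J_{li}\frac{i-l}{R+l}
\le C\sum_{l<i}\frac{(1+l)^{-2d}+(i-l)^{-2d}}{R+l}\le CR^{-2d}.
\]
Also $Q_\Lambda\psi\ge Q\psi$ on $\Lambda$. Put $\tilde\psi=\psi(1-\delta\mathbf 1_E)$ for a small constant $\delta>0$. Then
\[
\frac{((Q_\Lambda+M)\tilde\psi)_i}{\psi_i}\ge-CR^{-2d}+
\begin{cases}(1-\delta)M_{ii}-2\delta,& i\in E,\\ c\delta\ell^{-3},& i\notin E.\end{cases}
\]
The second case uses the interaction with one site of $E$ within distance $\ell$. Take $R$ to be a large multiple of $\ell^{3/(2d)}$. The right side is then at least $c\ell^{-3}$, so $G\psi\le C\ell^3\psi$. Since $G$ is symmetric, $G_{il}\le C\ell^3\psi_l/\psi_i$, which gives the second bound. The same argument with $\psi\equiv1$ bounds the row sums of $G$ by $C\ell^3$, which gives the first.
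\end{proof}

\section{EXPANSION OF THE CONDITIONAL PROBABILITY}\label{sec:exp}

Let $p_k=\PP(Y_0>0\mid\F_k)$. This section shows that $p_\infty-p_k$ is, to first order, an $\F_k$-measurable multiple of the Gaussian variable $\xi_k$. A sign confines a coordinate only to a half-line, so Proposition~\ref{prop:decay} does not apply directly. We obtain bounded intervals from the sum and difference of two copies, a device familiar from correlation inequalities \cite{lebowitz}.

\subsection{Two Copies with the Same Signs}

\begin{definition}[Tame words]
Fix $K\ge|\bar\mu|$. A word $w$ is \textbf{$K$-tame} if $\sup_i|\E_wY_i|\le K$. We write $V_k\prec v_k$, or $V_k=O_\prec(v_k)$, if for all $p<\infty$ and $\eps>0$,
\[
\|V_k\|_{L^p(\PP_w)}\le C_{p,\eps,K}\,k^\eps v_k
\]
for all large $k$, uniformly over $K$-tame words of length at most $k$.
\end{definition}

The empty word is $K$-tame. The relation $\prec$ is preserved by sums, products and conditional expectations. Uniformity in $w$ will be needed to prove $C_*>0$.

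Under $\PP_w$, let $Y'$ be a conditionally independent copy of $Y$ given $\F_k$, and set
\[
T=(Y+Y')/\sqrt2,\qquad Z=(Y-Y')/\sqrt2 .
\]
For two unconditioned independent copies, $T$ and $Z$ are independent, and $Z$ is centered with covariance $\gamma$. Both copies have sign $x_i$ at site $i$ exactly when $x_iT_i>|Z_i|$. Therefore, given $T$ and $Z_{>k}$, the vector $Z_0^k$ has law $\pi_h$ with
\begin{equation}\label{eq:dup}
A_0=\mathbb R,\qquad A_i=(-|T_i|,|T_i|)\quad(1\le i\le k),\qquad h_i=\sum_{l>k}J_{il}Z_l .
\end{equation}
For these intervals, $\pi_0$ is invariant under $z\mapsto-z$.

\paragraph{The intervals.}
Let $\ell=\lceil k^\eps\rceil$. By \eqref{eq:conc}, the average of $|Y_i|$ over $\ell$ consecutive sites exceeds $K+\sqrt{\gamma_0}+1$ with probability at most $2\exp(-c\ell^{1-2d})$. The same holds for $Y'$. So the hypothesis of Proposition~\ref{prop:decay} holds, with $K'$ independent of $k$ and $w$, except on an event whose probability is smaller than every power of $k$. All variables below have polynomially bounded moments, so this event can be discarded. The factors $\ell^C$ are absorbed by $\prec$.

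\paragraph{The field.}
By \eqref{eq:conc}, the $L^p$ norm of a linear functional of $Z$ is at most $C_p$ times its unconditioned standard deviation. Summation over dyadic blocks shows that coefficients bounded by $(r+l-k)^{-s}$ on $l>k$, with $s>1$ and $r\ge0$, give standard deviation at most $C(1+r)^{1/2+d-s}$. Put $\eta(y)=\sum_{l>k}\theta_ly_l$. Proposition~\ref{prop:Q}(ii) now gives $\eta(Z)\prec k^{-1/2}$ and
\begin{equation}\label{eq:field}
\begin{aligned}
h_i&\prec(1+i)^{-d}k^{-1/2},\qquad h_i-b_i\eta(Z)\prec(1+i)k^{-3/2}&&(i\le k/2),\\
h_i&\prec(k+1-i)^{-1/2-d}&&(k/2<i\le k).
\end{aligned}
\end{equation}

\begin{proposition}[Recovery of linear functionals]\label{prop:recover}
Uniformly over deterministic coefficients, $V=\sum_{i=1}^kc_iY_i$ satisfies $V-\E[V\mid\F_k]\prec\|c\|_2$.
\end{proposition}

\begin{proof}
By Jensen's inequality it suffices to bound $\sum_ic_iZ_i$. By Propositions~\ref{prop:couple} and~\ref{prop:decay}, its mean under $\pi_h$ is at most $C\ell^3\|c\|_2\|h\|_2$ in absolute value. Here $\|h\|_2\prec1$ by \eqref{eq:field}. Its variance is at most $C\ell^3\|c\|_2^2$ for every field. This bounds the second derivative of its logarithmic moment generating function, so it is sub-Gaussian with that variance.
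\end{proof}

\subsection{The First-Order Expansion}

Set $\alpha=d^2/10$ and $m=\lceil k^{d/10}\rceil$, and define
\[
F(y)=\mathbf 1_{\{y_0>0\}},\qquad S(y)=\sum_{i=0}^mb_iy_i,\qquad \Gamma_k=\Cov\big(F(Y),S(Y)\mid\F_k\big).
\]

\begin{theorem}[Expansion of the optimal predictor]\label{thm:exp}
We have
\begin{equation}\label{eq:exp}
p_\infty=p_k+\Gamma_k\xi_k+O_\prec(k^{-1/2-\alpha}),\qquad \tfrac12p_k(1-p_k)\le\Gamma_k\prec1 .
\end{equation}
Moreover, uniformly for $k\le k'\le k^{1+\alpha/2}$,
\begin{equation}\label{eq:exp2}
p_{k'}=p_k+\Gamma_k(\xi_k-\xi_{k'})+O_\prec(k^{-1/2-\alpha}),\qquad \Gamma_{k'}-\Gamma_k\prec k^{-3\alpha/4}.
\end{equation}
\end{theorem}

\begin{proof}
For $\Theta\in\{F,S,FS\}$, let $\overline\Theta=\E[\Theta(Y)\mid\F_k,Y_{>k}]$, and define $\overline\Theta{}'$ from $Y'$ in the same way. Let $\mathcal K=\sigma(\F_k,Y_{>k},Y'_{>k})$, which is contained in $\sigma(T,Z_{>k})$. The function
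\[
\Theta^o(z)=\Theta\big((T+z)/\sqrt2\big)-\Theta\big((T-z)/\sqrt2\big)
\]
is odd. Hence
\begin{equation}\label{eq:odd}
\pi_0(\Theta^o)=0,\qquad \overline\Theta-\overline\Theta{}'=\E[\pi_h(\Theta^o)\mid\mathcal K].
\end{equation}

\textbf{Step 1: First-order bounds.}
For any field $v$, put $|v|_*=\sum_i|v_i|/(1+i)$ and $\delta=C\ell^C|v|_*$. Propositions~\ref{prop:couple} and~\ref{prop:decay} couple $\pi_v$ with $\pi_0$ so that the $i$th coordinates differ by at most $(1+i)\delta$. Coordinate $0$ has density at most one, since it is conditionally normal with variance one. So each indicator in $F^o$ changes with probability at most $2\delta$, and $S$ changes by at most $Cm^2\delta$. In particular,
\begin{equation}\label{eq:first}
|\pi_v(F^o)|\le C\ell^C|v|_* .
\end{equation}
By \eqref{eq:field}, $|h|_*\prec k^{-1/2}$. Tameness gives $S(Y)\prec m$. Applying the Cauchy--Schwarz inequality on the event that an indicator changes, we get $\pi_h(\Theta^o)\prec m^2k^{-1/4}$ for all three functions $\Theta$. Use \eqref{eq:odd} and average over $Y'$ to obtain
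\begin{equation}\label{eq:crude}
\overline F-p_k\prec k^{-1/2},\qquad \overline\Theta-\E[\Theta(Y)\mid\F_k]\prec m^2k^{-1/4}.
\end{equation}

\textbf{Step 2: Removing the main part of the field.}
Let $h^s_i=h_i-sb_i\mathbf 1_{\{i\le m\}}$. For $s=\eta(Z)$, the bounds \eqref{eq:field} give
\[
|h^s|_*\prec mk^{-3/2}+m^{-d}k^{-1/2}+k^{-1/2-d}\le Ck^{-1/2-\alpha}.
\]
So $\pi_{h^s}(F^o)\prec k^{-1/2-\alpha}$ for this $s$, by \eqref{eq:first}. The function $s\mapsto\pi_{h^s}(F^o)$ has derivative $-\Cov_{\pi_h}(F^o,S)$ at zero. Its second derivative is bounded in absolute value by $2\Var_{\pi_{h^s}}S\le C\ell^3m$. Also $\pi_h(F^o)\pi_h(S)\prec mk^{-1/2}$. Taylor's formula yields
\[
\pi_h(F^o)=\eta(Z)\,\pi_h(F^oS)+O_\prec(k^{-1/2-\alpha}).
\]
The two copies are conditionally independent given $\mathcal K$, so \eqref{eq:crude} gives
\[
\sqrt2\,\E[\pi_h(F^oS)\mid\mathcal K]=\overline{FS}+\overline{FS}{}'-\overline F\,\overline S{}'-\overline F{}'\,\overline S=2\Gamma_k+O_\prec(m^3k^{-1/4}).
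\]
Since $m^3k^{-1/4}\le Ck^{-\alpha}$, we conclude that
\[
\overline F-\overline F{}'=\Gamma_k\big(\eta(Y)-\eta(Y')\big)+O_\prec(k^{-1/2-\alpha}).
\]
Average over $Y'$ and then condition on $\F_\infty\subset\sigma(\F_k,Y_{>k})$. Writing $\eta=\eta(Y)$, we get
\begin{equation}\label{eq:almost}
p_\infty-p_k=\Gamma_k\big(\E[\eta\mid\F_\infty]-\E[\eta\mid\F_k]\big)+O_\prec(k^{-1/2-\alpha}).
\end{equation}

\textbf{Step 3: Identifying the Gaussian term.}
Let $\tilde\eta=\E[\eta\mid Y_1^k]$, so that $\xi_k=\eta-\tilde\eta$. The coefficients of $\tilde\eta$ are $\theta_{k,j}-\theta_j$, whose $\ell^2$ norm is $O(k^{-1/2-d})$ by \eqref{eq:coef}. Proposition~\ref{prop:recover} gives
\[
\E[\eta\mid\F_k]=\E[\tilde\eta\mid\F_k]=\tilde\eta+O_\prec(k^{-1/2-d}).
\]
Next split $\eta$ at site $k^2$. Apply Proposition~\ref{prop:recover} with window $k^2$ to the first part. Apply \eqref{eq:conc} to the second part, whose standard deviation is $O(1/k)$. This gives $\eta-\E[\eta\mid\F_{k^2}]\prec k^{-1/2-d}$, and hence the same bound with $\F_\infty$. Since $|\Gamma_k|\le Cm$, formula \eqref{eq:almost} becomes the expansion in \eqref{eq:exp}.

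\textbf{Step 4: Bounds on $\Gamma_k$.}
By \eqref{eq:crude}, $p_\infty-p_k\prec k^{-1/2}$, so $\Gamma_k\xi_k\prec k^{-1/2}$. Under $\PP_w$, the variable $\xi_k$ is still $N(0,s_k^2)$ and independent of $Y_1^k$. Thus $\Gamma_k\prec1$ by \eqref{eq:sk}. Positive correlations, and the bound one on the conditional density of $Y_0$, give
\[
\Gamma_k\ge\Cov(F(Y),Y_0\mid\F_k)=(1-p_k)\E[Y_0^+\mid\F_k]+p_k\E[Y_0^-\mid\F_k]\ge\tfrac12p_k(1-p_k).
\]

\textbf{Step 5: Two memory lengths.}
Condition the expansions for $k$ and $k'$ on $Y_1^{k'}$ and compare them. This gives the first part of \eqref{eq:exp2}. Subtracting it from the original expansions leaves $(\Gamma_{k'}-\Gamma_k)\xi_{k'}\prec k^{-1/2-\alpha}$. The two factors are independent and $s_{k'}\ge ck^{-1/2-\alpha/4}$, which gives the second part.
\end{proof}

\section{FINITE-HISTORY MPE OF THE SIGN PROCESS}\label{sec:mpe}

For a binary process,
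\[
R_k=\E\big|p_\infty-\tfrac12\big|-\E\big|p_k-\tfrac12\big| .
\]
We first show that $kR_k$ converges. We then construct long tame words at which the two symbols are nearly tied, and deduce that the limit is positive.

\subsection{Existence of the Limit}

The independent Gaussian term in \eqref{eq:exp} smooths the law of $p_k$, an idea related to the method of Fournier and Printems \cite{FP}. For a function $\Xi$, define
\[
z_k=\frac{p_k-1/2}{\Gamma_ks_k},\qquad \rho_k^w[\Xi]=s_k^{-1}\,\E_w[\Gamma_k\,\Xi(z_k)].
\]
We omit $w$ when it is empty. The notation $u\simeq v$ means $u=(1+O(k^{-c}))v+O(k^{-1})$.

\begin{proposition}[Convergence]\label{prop:limit}
For every $K$-tame word $w$, the limit $\rho^w=\lim_k\rho_k^w[\varphi]$ exists and is finite. We have $\rho^w\simeq\rho_k^w[\varphi]$, uniformly over $K$-tame words of length at most $k$. Moreover, $R_k/s_k^2\to\rho$.
\end{proposition}

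\begin{proof}
Let $N$ be standard normal and let $\varphi_v$ be the $N(0,v)$ density. Put
\[
\Psi(x)=2\,\E(N-|x|)_+=\E|x+N|-|x|=\int_0^1\varphi_v(x)\,dv .
\]
Both $\Xi=\varphi$ and $\Xi=\Psi$ satisfy
\begin{equation}\label{eq:kernel}
0<\Xi\le C\varphi,\qquad |(\log\Xi)'(x)|\le C(1+|x|)\quad(x\ne0).
\end{equation}

\textbf{Step 1: Change of scale.}
Let $k\le k'\le k^{1+\alpha/2}$ and $\lambda=s_{k'}/s_k$. Define $\Xi_\lambda(x)=\lambda^{-1}\E\,\Xi\big((x+\sqrt{1-\lambda^2}\,N)/\lambda\big)$. We claim that
\begin{equation}\label{eq:scale}
\rho^w_{k'}[\Xi]\simeq\rho_k^w[\Xi_\lambda].
\end{equation}
Call a term negligible if it is smaller than every power of $k$. Outside an event of negligible probability, the bounds of Theorem~\ref{thm:exp} and the bounds $\xi_k,\xi_{k'}\prec k^{-1/2}$ hold pointwise with an extra factor $k^{\alpha/4}$. Put
\[
z^*=\big(z_k+(\xi_k-\xi_{k'})/s_k\big)/\lambda .
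\]
If $|p_k-\frac12|>\frac14$, then $\Xi(z^*)$ and $\Xi(z_{k'})$ are negligible. Otherwise $\Gamma_k\ge3/32$, and \eqref{eq:exp2} gives
\[
\Gamma_{k'}/\Gamma_k=1+O(k^{-\alpha/2}),\qquad z_{k'}=z^*+O\big(k^{-\alpha/2}(1+|z^*|)\big).
\]
When $|z^*|>\log k$, both kernel values are again negligible. When $|z^*|\le\log k$, their ratio is $1+O(k^{-c})$ by \eqref{eq:kernel}. Thus $\rho^w_{k'}[\Xi]\simeq s_{k'}^{-1}\E_w[\Gamma_k\Xi(z^*)]$. The variable $\xi_k-\xi_{k'}$ is $N(0,s_k^2-s_{k'}^2)$ and independent of $\F_k$. Integrating it out proves \eqref{eq:scale}.

\textbf{Step 2: The Gaussian kernel.}
We have $\varphi_\lambda=\varphi$. Apply \eqref{eq:scale} along $k,2k,4k,\dots$ and between consecutive terms. The errors are summable, which proves the first two assertions.

\textbf{Step 3: The accuracy deficit.}
Let $\sigma=\pm1$ be the sign of $p_k-\frac12$, with $\sigma=1$ at a tie. Since $\E[p_\infty\mid\F_k]=p_k$, we have $R_k=2\,\E(-\sigma(p_\infty-\frac12))_+$. By \eqref{eq:exp},
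\[
-\sigma(p_\infty-\tfrac12)=\Gamma_ks_k(N-|z_k|)+O_\prec(k^{-1/2-\alpha}),
\]
where $N=-\sigma\xi_k/s_k$ is standard normal and independent of $\F_k$. The event $|p_k-\frac12|>\frac14$ contributes a negligible amount. Up to negligible terms, $R_k$ therefore lies between the two values
\[
2\,\E\big[\Gamma_ks_k(N-|z_k|\pm k^{-\alpha/2})_+\big].
\]
The logarithmic derivative bound in \eqref{eq:kernel} also holds for $x\mapsto\E(N-x)_+$. Splitting at $|z_k|=\log k$ as before gives $R_k/s_k^2\simeq\rho_k[\Psi]$.

Finally, given $k'$, let $k=\lceil(k')^{1/(1+\alpha/2)}\rceil$, so that $\lambda^2\le Ck^{-\alpha/2}$. The kernel $\Psi_\lambda=\int_0^1\varphi_{1-\lambda^2v}\,dv$ is at most $2\varphi$ everywhere, and equals $(1+O(k^{-c}))\varphi$ on $[-\log k,\log k]$. By \eqref{eq:scale}, $\rho_{k'}[\Psi]\simeq\rho_k[\varphi]$, which tends to $\rho$.
\end{proof}

\subsection{Conditional Means Given a Word}

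To construct tame words, we need to control $\mu_i=\E_wY_i$. Replacing $Y$ by $-Y$ exchanges the two signs and only changes $\bar\mu$. Each statement below therefore has a counterpart with the signs exchanged.

\begin{proposition}[Bounds on conditional means]\label{prop:means}
\leavevmode
\begin{enumerate}
\item[(i)] If $w_i=+$ and $\mu_i\le A$, then $(Q\mu)_i\ge c(A)>0$.
\item[(ii)] If $w_i=+$, then $\mu_i\ge c/(1+\sup_l|\mu_l|)$.
\item[(iii)] If every plus site of $w$ is within distance $D\ge2$ of a minus site, then $\sup_i\mu_i\le C\sqrt{\log D}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $V=Q_{ii}^{-1/2}\sum_{l\ne i}J_{il}Y_l$ and $\nu=\varphi/\Phi$. The variable $V$ satisfies \eqref{eq:conc} with $v=2\gamma_0$. Apply \eqref{eq:gibbs} at the single site $i$. It shows that $(Q\mu)_i$ is zero at an unobserved site and negative at a minus site. At a plus site it gives
\[
(Q\mu)_i=\sqrt{Q_{ii}}\;\E_w\nu(V),\qquad \sqrt{Q_{ii}}\,\mu_i=\E_w[V+\nu(V)].
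\]
The function $\nu$ is positive and decreasing, is at most $2\varphi$ on $[0,\infty)$, and satisfies $c/(1+|x|)\le x+\nu(x)\le1+x_+$.

An upper bound on $\mu_i$ gives an upper bound on $\E_wV$, and Chebyshev's inequality yields (i). Jensen's inequality and $\E_w|V|\le C(1+\sup_l|\mu_l|)$ yield (ii). If $\mu_i$ is large, then $\E_wV\ge\mu_i-C$, so \eqref{eq:conc} gives $(Q\mu)_i\le Ce^{-c\mu_i^2}$.

For (iii), note that $\mu_l\to\bar\mu$ as $l\to\infty$. If the supremum exceeds $|\bar\mu|$, it is attained at some $i$, and $(Q\mu)_i>0$ there. So $i$ is a plus site. A minus site $l$ within distance $D$ has $\mu_l<0$, whence $(Q\mu)_i\ge J_{il}\mu_i\ge cD^{-3}\mu_i$. Comparing with the upper bound on $(Q\mu)_i$ proves (iii).
\end{proof}

\subsection{Arbitrarily Distant Observations Can Decide the Guess}

Call a word \emph{$n$-regular} if, at all of its sites $i>n$, it has $w_i=+$ for $i\equiv1$ and $w_i=-$ for $i\equiv2\pmod3$. The multiples of three are unrestricted. By Proposition~\ref{prop:means}(iii), an $n$-regular word of length at least $n+3$ satisfies
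\begin{equation}\label{eq:regular}
\sup_i|\mu_i|\le C\sqrt{\log(n+3)}.
\end{equation}

\begin{proposition}[Crossings at tame words]\label{prop:cross}
For some $K$, there are arbitrarily long $K$-tame words $v$ and symbols $x$ such that $\frac12$ lies between $p(v)$ and $p(vx)$, endpoints included.
\end{proposition}

\begin{proof}
We first show that a long run overturns any given beginning. This is a form of entropic repulsion; compare \cite{BDZ}. We then move the deciding site outward while keeping the word regular.

\textbf{Step 1: A long run.}
\emph{For every $j_0$ and all sufficiently large $n$, each $n$-regular word of length at least $n+3$ with $w_i=+$ on $(j_0,n]$ has $p(w)>\frac12$.}

Constants in this step may depend on $j_0$, but not on $n$ or $w$. Every minus site is within distance $j_0+3$ of a plus site, so $\mu\ge-C_1$. Suppose $p(w)\le\frac12$. Then $\mu_0=\sum_l\theta_l\mu_l\le C$ by \eqref{eq:conc}, and so $\sum_l\theta_l|\mu_l|\le C$. For $i\le j_0$ and $l\ge1$ we have $|Q_{il}|\le C\theta_l$. Hence $|(Q\mu)_i|\le C_2$ for $i\le j_0$. Define
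\[
u_i=\mu_i+C_1+(C_2+1)\sum_{l=0}^{j_0}\gamma_{i-l}\ \ge\ \max(\mu_i,0).
\]
Then $Qu\ge1$ on $[0,j_0]$ and $Qu=Q\mu$ elsewhere. Also $u_0<A$ for a constant $A$.

Let $\psi_i=(1-i/n)_+$. The function $u-A\psi$ has a negative global minimum at some $i<n$. There $\mu_i<A$ and $(Qu)_i\le A(Q\psi)_i$. Propositions~\ref{prop:means}(i) and~\ref{prop:Q}(iii) give
\[
\min(1,c(A))\le CAn^{-d},
\]
which is false for large $n$.

\textbf{Step 2: Many distant sites outweigh one nearer site.}
\emph{There is $j_0$ with the following property. Let $j\ge j_0$, and let $w'$ be a $j$-regular word of length at least $4j$ with $w'_j=+$ and $p(w')\ge\frac12$. Let $\mathcal H$ be a set of at least $j/4$ multiples of three in $(2j,4j]$ at which $w'$ is minus. If $w$ is obtained by reversing the signs on $\mathcal H\cup\{j\}$, then $p(w)>\frac12$.}

Fix $j$ and take $n'$ large. Draw the coordinates in $\mathcal H\cup\{j\}$ of $y\sim\PP^{n'}_w$ and $y'\sim\PP^{n'}_{w'}$ independently, and put $\delta_i=y_i-y_i'$. On $\mathcal H$ we have $\delta_i>y_i>0$. By \eqref{eq:regular} and Proposition~\ref{prop:means}(ii), $\E_w\sum_{\mathcal H}Y_i\ge cj/\sqrt{\log j}$. This sum has unconditional variance $O(j^{1+2d})$. Thus \eqref{eq:conc} and \eqref{eq:regular} show that
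\begin{equation}\label{eq:good}
\sum_{i\in\mathcal H}\delta_i\ge\frac j{\log j},\qquad|\delta_j|\le\log j
\end{equation}
with probability at least $1-j^{-2}$, provided $j$ and then $n'$ are large enough.

On $\Lambda=\{0,\dots,n'\}\setminus(\mathcal H\cup\{j\})$, the two words impose the same constraints. Couple these coordinates by Proposition~\ref{prop:couple}, and let $u$ be row $0$ of $U$. Then $u\ge0$, $u_0\ge\frac14$, $uQ_\Lambda\le e_0$, and
\begin{equation}\label{eq:flux}
y_0-y_0'=\sum_{l\in\Lambda}u_l\Big(J_{lj}\delta_j+\sum_{i\in\mathcal H}J_{li}\delta_i\Big).
\end{equation}
Set $\omega_l=(1+\min(l,j))^{-d}(l+j)^{-1-d}$. By Proposition~\ref{prop:Q}(ii), $J_{li}\ge c\omega_l$ for all $i\in\mathcal H$.

To bound the term containing $\delta_j$, use the test function $\chi_l=(\gamma_{l-j}-\gamma_j)_+$. It vanishes at $0$ and on $[2j,\infty)$, and $\chi_j\ge\gamma_0-\gamma_1>0$. For $l\in\Lambda$ we have $(Q_\Lambda\chi)_l=(Q\chi)_l+J_{lj}\chi_j$. Since $uQ_\Lambda\chi\le\chi_0=0$,
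\[
\chi_j\sum_{l\in\Lambda}u_lJ_{lj}\le\sum_{l\in\Lambda}u_l(-Q\chi)_l .
\]
For $l\le4j$ with $l\ne j$, Proposition~\ref{prop:Q}(i) gives $(-Q\chi)_l=(Q\psi)_l$, where $\psi=\min(\gamma_{\cdot-j},\gamma_j)$. Part (iii) of that proposition applies to $cj^{1-2d}\psi$ with $n=j$, and bounds this by $Cj^{d-1}(1+l)^{-d}$. For $l>4j$,
\[
(-Q\chi)_l\le Cl^{-1-d}\sum_{i<2j}(1+i)^{-d}\gamma_{i-j}\le Cj^dl^{-1-d}.
\]
In both cases $(-Q\chi)_l\le Cj^{2d}\omega_l$. Since $2d<1$, on the event \eqref{eq:good} formula \eqref{eq:flux} gives, for large $j$,
\[
y_0-y_0'\ge\Big(\frac{cj}{\log j}-Cj^{2d}\log j\Big)\sum_{l\in\Lambda}u_l\omega_l\ge\frac{c\,j^{-d}}{\log j}>\frac1j .
\]
Let $n'\to\infty$ and apply \eqref{eq:iso} to obtain
\[
p(w)\ge\PP_{w'}(Y_0>-1/j)-j^{-2}\ge\Phi\big(1/(j\sqrt{\gamma_0})\big)-j^{-2}>\tfrac12 .
\]
All requirements on the size of $j$ depend only on $d$ and $\bar\mu$. This proves the claim.

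\textbf{Step 3: Moving a deciding site outward.}
Choose $j_0$ by Step 2 and then $n>j_0$ by Step 1, so that both steps also hold with the signs exchanged. Fix a large length $k$. Call $j$ \emph{pivotal} if there are two $\min(j,n)$-regular words $w^\pm$ of length $k$, differing only at $j$, with $w_j^\pm=\pm$ and $p(w^-)\le\frac12\le p(w^+)$.

Start from any $0$-regular word $w$ of length $k$. If $p(w)\le\frac12$, set the sites $j_0+1,\dots,n$ to plus, one at a time in that order. Otherwise set them to minus. By Step 1, the value of $p$ crosses $\frac12$, so some $j\in(j_0,n]$ is pivotal.

Suppose $j\ge j_0$ is pivotal and $4j\le k$. At least $j/4$ multiples of three in $(2j,4j]$ carry the same sign in $w^\pm$. By symmetry, assume that this sign is minus. Starting from $w^-$, change these sites to plus one at a time. By Step 2 with $w'=w^+$, the final word has $p>\frac12$. So some site in $(2j,4j]$ is pivotal. Repeating this gives a pivotal site $j>k/4$.

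\textbf{Step 4: Passing to a prefix.}
Consider the common prefix of $w^\pm$ of length $j-1$. If its value of $p$ is at least $\frac12$, extend it along $w^-$. Otherwise extend it along $w^+$. At some step, $\frac12$ lies between the values at consecutive prefixes $v$ and $vx$. The word $v$ is $n$-regular and has length at least $k/4-1$. By \eqref{eq:regular}, it is $K$-tame with $K$ independent of $k$.
\end{proof}

\subsection{The Exact Rate}

A single sufficiently long crossing word now forces the limit in Proposition~\ref{prop:limit} to be positive.

\begin{theorem}[Exact $1/k$ law for the MPE]\label{thm:main}
Let $X$ be the sign process of a Gaussian ARFIMA$(0,d,0)$ process with $0<d<\frac12$ and any mean $\bar\mu$. Then
\[
\Delta_\infty-\Delta_k\sim\frac{C_*}{k},\qquad\text{where}\quad
C_*=d^2\lim_{k\to\infty}\E\Big[\frac{\Gamma_k}{s_k}\,\varphi\Big(\frac{p_k-1/2}{\Gamma_ks_k}\Big)\Big]\in(0,\infty).
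\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:limit} and \eqref{eq:sk}, $kR_k\to d^2\rho<\infty$. It remains to show that $\rho>0$.

Take $K$, $v$ and $x$ from Proposition~\ref{prop:cross}, and let $k$ be the length of $v$. Under $\PP_v$, the quantities $p_k$, $\Gamma_k$ and $z_k$ are deterministic. Given $Y_1^k$, the variable $Y_{k+1}$ is normal with variance at least one. Its conditional mean is bounded in $L^2(\PP_v)$ by tameness and \eqref{eq:conc}. Hence $\PP_v(X_{k+1}=x)\ge c$. The crossing property and \eqref{eq:exp} give
\[
c\,|p(v)-\tfrac12|\le\E_v|p_{k+1}-p_k|\le\E_v|p_\infty-p_k|\le\Gamma_ks_k+o(k^{-1/2}).
\]
Since $\Gamma_k\prec1$, the right side tends to zero. For long $v$ we therefore have $\Gamma_k\ge3/32$, and then $|z_k|\le C$. It follows that
\[
\rho_k^v[\varphi]=s_k^{-1}\Gamma_k\varphi(z_k)\ge c\sqrt k .
\]
By the uniformity in Proposition~\ref{prop:limit}, $\rho^v>0$ for one such word $v$. The integrands are nonnegative, so $\rho\ge\PP(X_1^k=v)\,\rho^v>0$.
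\end{proof}

\subsection{Minimal Memory Length}

For a Markov chain of order $m$, one has $L_n\le m$ \cite{jiang}. The sign process lies at the opposite extreme.

\begin{corollary}[Memory length of the sign process]
For the sign process,
\[
\frac{L_n}{n}\to1\quad(n\to\infty),\qquad
\min\{k:\Delta_\infty-\Delta_k\le\eps\}\sim\frac{C_*}{\eps}\quad(\eps\downarrow0).
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and monotonicity, every $R_k$ is positive and $R_k\to0$. Since $R_{L_n}=R_n$, it follows that $L_n\to\infty$. Hence $C_*/L_n\sim C_*/n$. The second statement is the inverse of the relation $R_k\sim C_*/k$.
\end{proof}

\begin{remark}[Interpretation and scope]
The observations beyond lag $k$ move the conditional probability by about $k^{-1/2}$. They change the best guess only when that probability is within about $k^{-1/2}$ of a tie. The product of these two scales is the rate $1/k$, and the bound of Remark~\ref{rem:pinsker} accounts for only the first of them.

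Theorem~\ref{thm:info} holds for every spectral factor $g$ in \eqref{eq:model} and every nondegenerate channel. Our proof of Theorem~\ref{thm:main} uses the positivity of the interactions $J_{il}$ and the convexity of the sign constraints. It does not establish the accuracy law for a general $g$ or a general channel, and it does not give $C_*$ in closed form.
\end{remark}

\section*{Data Availability Statement}
This work is theoretical and uses no data.

\end{document}
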